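# Nonparametric estimation of spectral density functions of sample covariance matrices: The minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Marčenko–Pastur type density of a sample covariance matrix can be estimated when the population spectrum is unknown and is only assumed to lie in a fixed interval. The minimax $L^q$ risk is of exact order $n^{-1/2}$ for $1\le q<3$ and $n^{-1/4-3/(4q)}$ for $3<q\le\infty$. At $q=3$ it is determined up to a factor $(\log n)^{1/3}$. One kernel estimator, with a local bandwidth and no tuning constants, attains all these rates under $4+\varepsilon$ moments. Constant bandwidths lose a power of $n$ when $3/2<q<\infty$.

## 1. Introduction

Let $\mathbf X_n$ be a real $p\times n$ matrix with independent columns $\mathbf x_j$ satisfying $E\mathbf x_j\mathbf x_j^T=\mathbf I$. We observe $\mathbf T_n^{1/2}\mathbf X_n$, where $\mathbf T_n$ is an unknown positive definite matrix, and form
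$$\mathbf A_n=\frac1n\mathbf T_n^{1/2}\mathbf X_n\mathbf X_n^T\mathbf T_n^{1/2}.$$
Let $c_n=p/n<1$, and let $H_n$ be the spectral distribution of $\mathbf T_n$. The empirical distribution $F^{\mathbf A_n}$ of the eigenvalues $\mu_1,\dots,\mu_p$ of $\mathbf A_n$ is close to a nonrandom law $F_{c_n,H_n}$; see Marčenko and Pastur [18]. The Stieltjes transform $m(z)=\int(x-z)^{-1}dF_{c_n,H_n}(x)$ is determined on the upper half-plane $\mathbb C^+$ by
$$z=-\frac1{\underline m}+c_n\int\frac{t\,dH_n(t)}{1+t\underline m},\qquad \underline m=-\frac{1-c_n}{z}+c_nm\in\mathbb C^+.\tag{1.1}$$
This law has a continuous density $f=f_{c_n,H_n}$ (Silverstein and Choi [21]), which is our target. We keep the index $n$ because $(c_n,H_n)$ may approach its limit arbitrarily slowly.

Jing, Pan, Shao and Zhou [11] began a program of estimating the density by
$$f_{n,h}(x)=\frac1{ph}\sum_{i=1}^pK\Big(\frac{x-\mu_i}h\Big).\tag{1.2}$$
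They proved uniform consistency under sixteen moments when $h\to0$ and $nh^{5/2}\to\infty$. Under further conditions on $H_n$, Pan, Shao and Zhou [19] proved a central limit theorem, and a formal calculation led them to the bandwidth $h\asymp n^{-1/3}$. A variant with bandwidths of that order underlies the covariance estimator of Ledoit and Wolf [13].

These results do not say how well $f$ can be estimated, or whether (1.2) is the right way to do it. The difficulty is that $f$ may have a growing number of square-root edges, as well as cube-root cusps [9], all at unknown places. The optimal local laws of Knowles and Yin [12], Fan, Ma, Paquette and Wang [7] and Ma and Misiakiewicz [17] hold on regular spectral domains, which exclude these features. To our knowledge, no minimax lower bound was available.

This paper finds the minimax rates and an estimator that attains them. Two different obstructions appear. For $q<3$, the hardest populations have about $\sqrt n$ isolated eigenvalues. For $q>3$, they have a single eigenvalue at a cusp, where the data cannot locate it to better than $n^{-1/4}$. The resulting elbow resembles the one for Besov classes in ordinary density estimation [6]. Here, however, no smoothness is assumed, and the exponents come from (1.1) alone.

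## 2. Methodology and main results

Fix $\tau\in(0,1/2)$, $\kappa\ge27$ and $s>2$, and suppose that $\tau\le c_n\le1-\tau$. Let $\mathcal P_n$ be the class of laws of the data for which $\mathbf I\le\mathbf T_n\le\kappa\mathbf I$ and
$$E|\mathbf x_j^T\mathbf B\mathbf x_j-\operatorname{tr}\mathbf B|^s\le\Lambda\|\mathbf B\|_F^s\quad\text{for all }j\text{ and all complex }\mathbf B.\tag{2.1}$$
The constant $\Lambda$ is taken large enough to include Gaussian columns. By Lemma 2.7 of [1], a bound of the form (2.1) holds for independent standardized entries with bounded moments of order $2s$. The restriction $\kappa\ge27$ is needed only for the lower bounds.

Every $f$ in this class is supported in
$$[a,b]=\big[(1-\sqrt{1-\tau})^2,\,4\kappa\big].$$
We write $\|\cdot\|_q$ for the norm of $L^q[a,b]$. Constants $M,M_1,\dots$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\tau,\kappa,s,\Lambda$, on fixed exponents and on the kernel. They never depend on $n$, on $x$ or on the law in $\mathcal P_n$. Throughout, $n$ is sufficiently large.

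Let $m_n(z)=p^{-1}\sum_i(\mu_i-z)^{-1}$ and
$$\hat R(x,h)=\frac1{nh}+h\big(1+|m_n'(x+ih)|\big).$$
Let $\hat h(x)$ be the largest minimizer of $\hat R(x,\cdot)$ on $(0,1]$. Our estimator is (1.2) with the Cauchy kernel and this bandwidth:
$$\hat f(x)=\frac1\pi\Im m_n\big(x+i\hat h(x)\big).\tag{2.2}$$
The two terms of $\hat R$ represent the stochastic error and the bias. The aim is that of other local bandwidth rules, such as [14], but no threshold has to be chosen.

**Theorem 1.** *Put*
$$\varepsilon_n(q)=\begin{cases}n^{-1/2},&1\le q\le3,\\ n^{-1/4-3/(4q)},&3<q\le\infty.\end{cases}$$
*For every $q\in[1,\infty]$ other than $3$,*
$$\varepsilon_n(q)\lesssim\inf_{\tilde f}\sup_{\mathcal P_n}E\|\tilde f-f\|_q\le\sup_{\mathcal P_n}E\|\hat f-f\|_q\lesssim\varepsilon_n(q).$$
*The infimum is over all estimators based on the full data, and the lower bound already holds for Gaussian data. For $q=3$ the same is true with an extra factor $(\log n)^{1/3}$ in the last bound.*

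**Remark 1.** We do not know whether the logarithm at $q=3$ is necessary. Also, our moment condition is slightly stronger than the fourth moment condition conjectured in [11] to suffice for consistency.

The minimum $\hat r(x)=\hat R(x,\hat h(x))$ is an observable bound on the error. Define its nonrandom counterpart by
$$D(z)=1+|m'(z)|,\qquad R(x,h)=\frac1{nh}+hD(x+ih),\qquad r(x)=\min_{0<h\le1}R(x,h).$$

**Theorem 2.** *For every law in $\mathcal P_n$ and every $x\in[a,b]$, there is a random variable $\Xi\ge1$, with $E\Xi^k\le M_k$ for all $k$, such that*
$$|\hat f(x)-f(x)|\le\Xi\,r(x),\qquad \Xi^{-1}r(x)\le\hat r(x)\le\Xi\,r(x).$$

The next result gives the best performance of a constant bandwidth.

**Theorem 3.** *Let $K\in C^2(\mathbb R)$ be a probability density supported in $[-1,1]$. For a sufficiently small constant $h_0>0$,*
$$\inf_{0<h\le h_0}\sup_{\mathcal P_n}E\|f_{n,h}-f\|_q\asymp\begin{cases}n^{-1/2},&1\le q<3/2,\\ n^{-(q+3)/(4q+3)},&3/2<q<\infty.\end{cases}$$
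*These orders are attained at $h=n^{-1/2}$ and $h=n^{-3q/(4q+3)}$, respectively.*

The upper bounds require a local law with no regularity assumption and no logarithmic loss. Set
$$\mathcal D=\{x+ih:\ a/2\le x\le2b,\ 0<h\le2b\}.$$

**Theorem 4.** *For every $k\ge1$, uniformly over $\mathcal P_n$ and $z=x+ih\in\mathcal D$,*
$$E|\Im m_n(z)-\Im m(z)|^k\lesssim(nh)^{-k}.$$

For Wigner matrices, bounds of this precision are due to Cacciapuoti, Maltsev and Schlein [5].

## 3. Applications

The motivation in [11] was inference on the spectral law. Theorem 2 gives $|\hat f(x)-f(x)|\le\Xi^2\hat r(x)$. Hence, for each $\alpha\in(0,1)$, there is a constant $M_\alpha$ such that
$$\hat f(x)\pm M_\alpha\hat r(x)$$
covers $f(x)$ with probability at least $1-\alpha$, for every $x\in[a,b]$ and every law in $\mathcal P_n$. We have not computed $M_\alpha$.

The expected length of this interval is of order $r(x)$. In the regular bulk, at a regular edge and at a cusp, $D(x+ih)$ has order $1$, $h^{-1/2}$ and $h^{-2/3}$, respectively. The lengths are therefore $n^{-1/2}$, $n^{-1/3}$ and $n^{-1/4}$, and the user need not know which case applies. We do not claim that these lengths are optimal for each individual population. In ordinary density estimation, by contrast, an interval with uniform coverage over a Hölder class cannot have a shorter order of length at smoother densities [16].

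A second application concerns the $L^2$ risk. For the kernels of Theorem 3, the bandwidth $n^{-1/3}$ has worst-case risk of order $n^{-5/18}$; see Section 5.3. The best constant bandwidth is of order $n^{-6/11}$, with risk $n^{-5/11}$. The estimator (2.2) has the minimax risk $n^{-1/2}$.

## 4. Proofs of Theorem 2 and of the upper bound in Theorem 1

### 4.1. Properties of the density

We drop the index from $c_n,H_n,\mathbf T_n,\mathbf X_n$. Put $\omega(z)=-1/\underline m(z)$ and $\nu(dt)=ct^2H(dt)$. Then (1.1) becomes $z=\psi(\omega(z))$, where
$$\psi(\omega)=\omega+c\omega\int\frac{t\,dH(t)}{\omega-t}=\omega+c\int t\,dH+\int\frac{d\nu(t)}{\omega-t},\qquad cm(z)=\frac{1-c}z-\frac1{\omega(z)}.\tag{4.1}$$
For $\omega=u+iv$, let $V(\omega)=\int|t-\omega|^{-2}d\nu$ and $J(\omega)=\int|t-\omega|^{-4}d\nu$. Direct calculation gives
$$\Im\psi=v(1-V),\qquad\Re\psi'=1-V+2v^2J,\qquad\Im\psi'=-2v\int\frac{(t-u)\,d\nu}{|t-\omega|^4}.\tag{4.2}$$

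We use the following facts from Biane [4]; see also [21]. They hold for any finite positive $\nu$ with compact support. The function $\psi$ maps $\Omega=\{\omega\in\mathbb C^+:V(\omega)<1\}$ conformally onto $\mathbb C^+$ and extends to a homeomorphism of the closures. The boundary of $\Omega$ is the graph of a continuous nonnegative function, which is positive exactly at those real $u$ where $V(u)>1$.

By the Cauchy–Schwarz inequality, $\theta=z/\omega(z)$ satisfies $|\theta-1|\le\sqrt{cV}\le\sqrt c$. Also $|\psi'|\le2$ on $\Omega$. Thus, on $\mathcal D$,
$$|\theta|\asymp|\omega|\asymp1,\qquad J\gtrsim1,\qquad D(z)\asymp|\omega'(z)|.\tag{4.3}$$

**Lemma 1.** *For $z=x+ih\in\mathcal D$, $z_1\in\overline{\mathcal D}$ and $0<h_1\le h$,*
$$D(z)\lesssim h^{-2/3},\qquad|m(z_1)-m(z)|\lesssim D(z)|z_1-\bar z|,\qquad h_1D(x+ih_1)\lesssim hD(z).$$

*Proof.* The first bound is essentially that of [4]. It follows from $|\psi'|\ge h/v+2v^2J\gtrsim h^{2/3}$.

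For $\omega\in\overline\Omega$, the function $e_\omega(t)=(t-\omega)^{-1}$ and its conjugate lie in the closed unit ball of $L^2(\nu)$. Moreover,
$$1-\int e_\omega e_{\omega_1}d\nu=\frac{\psi(\omega)-\psi(\omega_1)}{\omega-\omega_1}.\tag{4.4}$$
On that ball, $|1-\langle e,\tilde e\rangle|^{1/2}$ satisfies the triangle inequality ([20], Proposition 5.1.2). Apply it to $e_\omega,e_{\omega_1},e_{\bar\omega}$, where $\omega=\omega(z)$ and $\omega_1=\omega(z_1)$. This gives
$$|\psi'(\omega)|^{1/2}\le\Big|\frac{z-\bar z_1}{\omega-\bar\omega_1}\Big|^{1/2}+\Big|\frac{z-z_1}{\omega-\omega_1}\Big|^{1/2}\le2\Big|\frac{z_1-\bar z}{\omega_1-\omega}\Big|^{1/2}.$$
Hence $|\omega(z_1)-\omega(z)|\le4|\omega'(z)||z_1-\bar z|$ whenever $\Im z_1\ge0$. The second bound now follows from (4.1) and (4.3). The third follows from Cauchy's estimate on the disc with center $x+ih_1$ and radius $h_1$. ∎

We next control the size of the set where $D$ is large. The following inequality is in the spirit of Boole's identity for Cauchy transforms.

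**Lemma 2.** *Let $\nu$ be any positive measure consisting of finitely many atoms, and let $V(u)=\int(t-u)^{-2}d\nu$ for real $u$. If $1$ is not a critical value of $V$, then*
$$\int_{\{V<1\}}\big((1-V(u))^{-1/2}-1\big)\,du\le|\{V\ge1\}|.$$

*Proof.* Take $\psi(\omega)=\omega+\int(\omega-t)^{-1}d\nu$. The set $\partial\Omega\cap\mathbb C^+$ consists of arcs $\Gamma_1,\dots,\Gamma_N$. Their images $I_j=\psi(\Gamma_j)$ are open intervals with disjoint closures. By (4.2), $\Im\psi<0$ between each $\Gamma_j$ and the real axis.

We construct a comparison map. Slit a sphere, called the main sheet, along all the $\bar I_j$. Along each slit, attach crosswise another sphere that is slit only along that interval. The resulting compact surface has $N+1$ sheets and $2N$ simple branch points, so its genus is zero. Let $w$ be its uniformizing coordinate, normalized by $w=z+O(1/z)$ at infinity on the main sheet.

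By uniqueness, $w$ commutes with sheetwise complex conjugation. Let $\mathcal S$ be the upper half of the main sheet, joined across the $I_j$ to the lower halves of the other sheets. It is one of the two components of the complement of the fixed set of conjugation, so $w$ maps it onto $\mathbb C^+$. The projection to the $z$-sphere is a real rational function
$$z=\psi_*(w)=w+\sum_{j=1}^N\frac{\epsilon_j}{w-t_j},\qquad t_j\in\mathbb R.$$
Its critical points are the branch points, so they are real and simple. At other real $w$, we have $\psi_*'>0$ on the main sheet and $\psi_*'<0$ on the other sheets. In particular, $\epsilon_j>0$.

Consequently, $(\psi_*')^{-1/2}$ has a holomorphic branch on $\mathbb C^+$ that equals $1+O(w^{-2})$ at infinity and has integrable boundary singularities. It is purely imaginary where $\psi_*'<0$. It is positive where $\psi_*'>0$, because these points border the connected domain $\Omega$ associated with $\psi_*$, on which $\Re\psi_*'>0$. Taking real parts in Cauchy's theorem gives
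$$\int_{\{\psi_*'>0\}\cap[-L,L]}(\psi_*')^{-1/2}dw=2L+o(1),\qquad L\to\infty.\tag{4.5}$$

Now lift $\psi$ to a holomorphic map $\mathbb C^+\to\mathcal S$, sending $\Omega$ to the main sheet and the region under $\Gamma_j$ to sheet $j$. Composing with $w$ gives $\Pi:\mathbb C^+\to\mathbb C^+$ with $\psi=\psi_*\circ\Pi$ and $\Pi(\omega)=\omega+O(1/\omega)$. It extends analytically across the real set $\{V<1\}$ and maps this set bijectively onto $\{\psi_*'>0\}$. Its Nevanlinna representation shows that $\Pi'\ge1$ there. Therefore
$$(1-V)^{-1/2}=(\psi_*'\circ\Pi)^{-1/2}(\Pi')^{-1/2}\le(\psi_*'\circ\Pi)^{-1/2}\,\Pi'.$$
Integrate over $\{V<1\}\cap[-L,L]$, use (4.5), and let $L\to\infty$. ∎

**Lemma 3.** *For all $\lambda>0$,*
$$\big|\{x\in[a,b]:\ \sup\nolimits_{0<h\le b}D(x+ih)>\lambda\}\big|\lesssim\lambda^{-3/2}.$$

*Proof.* Let $\epsilon$ be small. Consider the points $z=x+ih\in\mathcal D$ for which $\omega=\omega(z)=u+iv$ satisfies $|\psi'(\omega)|\le\epsilon$. By (4.3), it suffices to show that their real parts form a set of measure $O(\epsilon^{3/2})$. At such a point, (4.2) gives
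$$\frac hv=1-V\le\epsilon,\qquad2v^2J\le\epsilon,\qquad2v\Big|\int\frac{(t-u)\,d\nu}{|t-\omega|^4}\Big|\le\epsilon.\tag{4.6}$$

We first claim that
$$\omega_1\in\Omega,\quad|\omega_1-\omega|\le7v\quad\Longrightarrow\quad|\psi(\omega_1)-z|\lesssim\epsilon v.\tag{4.7}$$
Put $\Delta=\omega_1-\omega$ and $L=(\psi(\omega_1)-z)/\Delta$. By (4.4),
$$L=\psi'(\omega)-\Delta\int e_\omega^3\,d\nu-\Delta\int e_\omega^2(e_{\omega_1}-e_\omega)\,d\nu.$$
The middle term is $O(\epsilon)$, since $e_\omega^3=(t-u+O(v))|t-\omega|^{-4}$. Also $|\Delta|\,\|e_\omega^2\|\lesssim\sqrt\epsilon$ and
$$\|e_{\omega_1}-e_\omega\|^2\le2\frac{|\psi(\omega_1)-\bar z|}{|\omega_1-\bar\omega|}\le14|L|+4\epsilon.$$
Thus $|L|\lesssim\epsilon+\sqrt{\epsilon(|L|+\epsilon)}$, which proves (4.7).

By the Vitali covering lemma, we may select points $\omega_k=u_k+iv_k$ of the above kind such that the intervals $[u_k-2v_k,u_k+2v_k]$ are disjoint and every other such point is within $7v_k$ of some $\omega_k$. By (4.7), the measure in question is $O(\epsilon\sum v_k)$. It remains to prove that $\sum v_k\lesssim\sqrt\epsilon$.

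Let $U_k=[u_k-v_k,u_k+v_k]$, and let $U_k'$ be its middle half. For $u\in U_k'$,
$$\frac{1_{\{t\notin U_k\}}}{(t-u)^2}=\frac1{|t-\omega_k|^2}+\frac{2(u-u_k)(t-u_k)+O(v_k^2)}{|t-\omega_k|^4}.$$
By (4.6), the $\nu$-integral of this function is $1+O(\epsilon)$. Moreover, $\nu(U_l)\le4v_l^4J(\omega_l)\le2\epsilon v_l^2$. Disjointness then gives
$$\sum_k\int_{U_k'}\sum_{l\ne k}\int_{U_l}\frac{d\nu(t)}{(t-u)^2}\,du\le\sum_l\frac{2\nu(U_l)}{v_l}\le4\epsilon\sum_lv_l.$$
Let $\tilde\nu$ be the restriction of $\nu$ to the complement of $\bigcup U_k$, and let $\tilde V$ be the corresponding function. By Markov's inequality, $|\tilde V-1|\le M\epsilon$ on a set of measure at least $\frac12\sum v_k$.

Choose a noncritical value $y\in(1+M\epsilon,1+2M\epsilon)$ of $\tilde V$, and apply Lemma 2 to $\tilde\nu/y$. On that set the integrand is $\gtrsim\epsilon^{-1/2}$. The right side of the lemma is at most $3\kappa$, because $\tilde\nu$ has mass at most $\kappa^2$ and is supported in $[1,\kappa]$. Hence $\sum v_k\lesssim\sqrt\epsilon$. ∎

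### 4.2. Proof of Theorem 2

Bisect $[a,b]$ repeatedly. To each dyadic interval $I$ attach the box $\{x+ih:x\in I,\ |I|/2<h\le|I|\}$. Let $D_I$ be the supremum of $D$ over this box, and let $\xi_I$ be the supremum of
$$nh|\Im(m_n-m)|+nh^2|m_n'-m'|.$$
Theorem 4 and interior estimates for the harmonic function $\Im(m_n-m)$ give $E\xi_I^k\le M_k$. By (4.3) and Koebe's distortion theorem, $D\asymp D_I$ on the boxes of $I$ and of its parent.

The maximal intervals with $n|I|^2D_I\le1$ form a partition $\mathcal I$ of $[a,b]$, which is finite by Lemma 1. Maximality gives $n|I|^2D_I\asymp1$ for $I\in\mathcal I$. Using Lemma 1 again,
$$r_I:=\frac1{n|I|}\asymp\Big(\frac{D_I}n\Big)^{1/2},\qquad n^{-1/2}\le r_I\lesssim n^{-1/4}.\tag{4.8}$$
Let $x\in I\in\mathcal I$. Then $R(x,|I|)\asymp r_I$. For $h\le|I|$ we have $R(x,h)\ge r_I$. For $h\ge|I|$, the last part of Lemma 1 gives $R(x,h)\gtrsim r_I$. Hence $r(x)\asymp r_I$.

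Define
$$\Xi_I=1+\sup_{I'}2^{-j(I')/2}\xi_{I'}.$$
Here $I'$ runs over the dyadic intervals containing or contained in $I$, and $j(I')$ is the number of generations between $I'$ and $I$. For $k\ge3$,
$$E\Xi_I^k\lesssim\sum_{j\ge0}2^j2^{-jk/2}\lesssim1.$$
For all $x\in I$ and $h\le1$,
$$|\Im(m_n-m)(x+ih)|+|\hat R(x,h)-R(x,h)|\lesssim\frac{\Xi_I}{nh}\max\Big(\frac h{|I|},\frac{|I|}h\Big)^{1/2}.\tag{4.9}$$

Taking $h=|I|$ gives $\hat r(x)\lesssim\Xi_Ir_I$. Since $\hat r\ge1/(n\hat h)$, it follows that $\hat h\gtrsim|I|/\Xi_I$. At $h=\hat h$, the right side of (4.9) is therefore $O(\Xi_I^{5/2}r_I)$, and so is $R(x,\hat h)$. Lemma 1 gives $|\pi f(x)-\Im m(x+i\hat h)|\lesssim R(x,\hat h)$. Thus
$$\sup_{x\in I}|\hat f(x)-f(x)|\lesssim\Xi_I^{5/2}r_I.\tag{4.10}$$

Finally, let $M$ be large. If $\hat h\le M\Xi_I^2|I|$, then $\hat r\ge r_I/(M\Xi_I^2)$. Otherwise, (4.9) gives $\hat r\ge r(x)-O(M^{-1/2}r_I)\ge r(x)/2$. The theorem follows with $\Xi$ a constant multiple of $\Xi_I^{5/2}$. ∎

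### 4.3. The upper bound in Theorem 1

By (4.8) and Lemma 3, the intervals $I\in\mathcal I$ with $r_I>\lambda$ have total length $O(n^{-3/2}\lambda^{-3})$. For $q<\infty$, (4.10) therefore yields
$$E\|\hat f-f\|_q^q\lesssim\sum_{I\in\mathcal I}|I|r_I^q\lesssim n^{-q/2}+n^{-3/2}\int_{n^{-1/2}}^{Mn^{-1/4}}\lambda^{q-4}d\lambda.$$
This has order $n^{-q/2}$ for $q<3$, order $n^{-3/2}\log n$ for $q=3$, and order $n^{-(q+3)/4}$ for $q>3$. For $q=\infty$, use the same sum with exponent $4$:
$$E\|\hat f-f\|_\infty^3\lesssim\sum_{I\in\mathcal I}r_I^3=n\sum_{I\in\mathcal I}|I|r_I^4\lesssim n^{-3/4}.\qquad∎$$

## 5. Proofs of the lower bound in Theorem 1 and of Theorem 3

All lower bounds in this section use Gaussian data. For Assouad's lemma and the two-point method, see Chapter 2 of [22].

### 5.1. The case $q\le3$

It suffices to treat $q=1$. Let $L$ be a large constant, $d=L/\sqrt n$ and $N=\lfloor1/(2d)\rfloor$. For $\iota\in\{0,1\}^N$, let $\mathbf T_\iota$ be diagonal with entries $10+(2j-1+\iota_j)d$ for $j\le N$, and with all other entries equal to $1$. Write $\psi_\iota$, $V_\iota$ and $f_\iota$ for the associated functions.

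Put $u_k=10+(k+\frac12)d$ for $1\le k\le2N$. If $|u-u_k|\le d/4$, then
$$V_\iota(u)\le\tfrac1{64}+M/L^2\le\tfrac12,$$
so $\psi_\iota'(u)\ge1/2$. By (4.1),
$$|\psi_\iota(u_k)-\psi_{\mathbf 0}(u_k)|\lesssim\frac1n\sum_{j\ge1}\frac d{(jd)^2}\lesssim\frac d{L^2}.$$
For large $L$, each point $x_k=\psi_{\mathbf 0}(u_k)\in[a,b]$ thus equals $\psi_\iota(u)$ for some $u$ within $d/4$ of $u_k$. In particular, $x_k$ lies outside the support of every $f_\iota$.

Take the circle with diameter $[x_{2j-1},x_{2j}]$, and map it by $\omega$, extended by reflection. Its image surrounds exactly $\iota_j$ population eigenvalues and does not surround $0$. Each such eigenvalue contributes a residue $1/n$ to $\psi_\iota'(\omega)/\omega$. Hence (4.1) gives
$$\int_{x_{2j-1}}^{x_{2j}}f_\iota=-\frac1{2\pi i}\oint m\,dz=\frac1{2\pi ic}\oint\frac{\psi_\iota'(\omega)}\omega\,d\omega=\frac{\iota_j}p.$$

Given an estimator $\tilde f$, let $\tilde\iota_j\in\{0,1\}$ be nearest to $p\int_{x_{2j-1}}^{x_{2j}}\tilde f$. Then
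$$\|\tilde f-f_\iota\|_1\ge(2p)^{-1}\#\{j:\tilde\iota_j\ne\iota_j\}.$$
The Kullback–Leibler divergence between neighboring hypotheses is $O(nd^2)=O(1)$. By Assouad's lemma, the maximal risk is $\gtrsim N/p\asymp n^{-1/2}$. ∎

### 5.2. The case $q>3$

Let $p_1=\lfloor(p-1)/2\rfloor$ and $p_2=p-1-p_1$. For $\beta>1$, set
$$\psi_0(\omega)=\omega+\frac\omega n\Big(\frac{p_1}{\omega-1}+\frac{p_2\beta}{\omega-\beta}\Big),\qquad V_0(u)=\frac1n\Big(\frac{p_1}{(u-1)^2}+\frac{p_2\beta^2}{(u-\beta)^2}\Big).$$
The minimum of $V_0$ on $(1,\beta)$ tends to infinity as $\beta\downarrow1$. For $\beta=27$ it is at most $V_0(3.6)<3/4$. Choose $\beta\in(1,27)$ for which the minimum equals $1$, and let $u_0$ be the minimizer. Its distance from both $1$ and $\beta$ is bounded below. Since $\psi_0'=1-V_0$,
$$\psi_0(\omega)=x_0-J_0(\omega-u_0)^3+O(|\omega-u_0|^4),\qquad J_0=V_0''(u_0)/6\asymp1.\tag{5.1}$$

Put $\delta=n^{-1/4}$ and $\mathbf T_t=\operatorname{diag}(t,\mathbf I_{p_1},\beta\mathbf I_{p_2})$. Let $P_t$ be the law of $\mathbf O\mathbf T_t^{1/2}\mathbf X$, where $\mathbf O$ is an independent Haar orthogonal matrix. This is a mixture of laws in $\mathcal P_n$, all with the same target $f_t$.

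If the eigenvectors were known, $t$ could be estimated to within $n^{-1/2}$. The next lemma shows how much is lost when they are unknown. Its proof uses cycle statistics, familiar from likelihood expansions in spiked models [2]. We combine them with Newton's interpolation formula to obtain about $\sqrt n$ exact representations of one derivative, and then average these representations.

**Lemma 4.** *If $|t-u_0|\le\delta$, then $\|P_t-P_{u_0}\|_{\mathrm{TV}}\lesssim|t-u_0|/\delta$.*

*Proof.* Fix a measurable $\varphi$ with $|\varphi|\le1$, and put $\Phi(\mathbf T)=E\varphi(\mathbf O\mathbf T^{1/2}\mathbf X)$. This is a smooth function, invariant under orthogonal conjugation. It suffices to show that $|d\Phi(\mathbf T_t)/dt|\lesssim n^{1/4}$ for $|t-u_0|\le\delta$. Denote the diagonal entries by $t_0=t,t_1,\dots,t_{p-1}$.

*Step 1: an interpolation identity.* Let $\partial_{ij}$ denote differentiation in the direction $(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)/2$. For distinct indices $\mathbf i=(i_1,\dots,i_k)$, define
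$$C(\mathbf i)=2^{k-1}\partial_{i_1i_2}\partial_{i_2i_3}\cdots\partial_{i_ki_1}\Phi.$$
At a diagonal matrix with distinct entries, $C(\mathbf i)$ is the divided difference of the values $\partial_{ll}\Phi$ at the nodes $t_l$, $l\in\mathbf i$.

To prove this, write $\Phi$ as a function of the eigenvalues and apply the chain rule. Every nonempty proper subset of the edges of the cycle has a vertex of degree one. The corresponding derivative of each eigenvalue vanishes, by invariance under a sign change of that coordinate. Thus $C(\mathbf i)$ is a linear function of the gradient $(\partial_{ll}\Phi)_l$ alone.

It is therefore enough to check $\Phi=\operatorname{tr}\mathbf T^r$, since these gradients span $\mathbb R^p$. Counting closed walks shows that $C(\mathbf i)$ is then $r$ times the complete symmetric polynomial of degree $r-k$ in $t_{i_1},\dots,t_{i_k}$. This is the divided difference of $rx^{r-1}$, as required.

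For distinct nonzero $i_1,\dots,i_k$, Newton's formula now gives
$$\partial_{00}\Phi=\sum_{l=1}^kC(i_1,\dots,i_l)\prod_{j<l}(t-t_{i_j})+C(0,i_1,\dots,i_k)\prod_{j\le k}(t-t_{i_j}).\tag{5.2}$$
By continuity, (5.2) also holds at $\mathbf T_t$.

*Step 2: cycle statistics.* On the Gaussian density of $\mathbf Y=\mathbf T^{1/2}\mathbf X$, the operator $\partial_{ij}$ acts as $\frac12\sum_{\alpha=1}^n\partial_{Y_{i\alpha}}\partial_{Y_{j\alpha}}$. Hence, at diagonal $\mathbf T$,
$$C(\mathbf i)=\frac{E[\varphi W(\mathbf i)]}{2\prod_jt_{i_j}},\qquad W(\mathbf i)=\sum_{\alpha_1,\dots,\alpha_k=1}^n:\!\prod_{j=1}^kX_{i_j\alpha_j}X_{i_{j+1}\alpha_j}\!:\,,\tag{5.3}$$
where $i_{k+1}=i_1$ and the colons denote the Wick product. The statistic $W(\mathbf i)$ is invariant under rotation of $\mathbf i$. Statistics with different index sets are orthogonal.

For equal index sets, Wick's formula writes $EW(\mathbf i)W(\mathbf i')$ as a sum over the bijections between the two sets of $2k$ factors that preserve row indices. Each set carries a matching, which pairs the factors with the same column variable. A bijection contributes $n^{\ell}$, where $\ell$ is the number of loops formed by the first matching and the transported second matching.

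Fix $\mathbf i$. The transported matching and the image of one factor determine both $\mathbf i'$ and the bijection, by following the cycle. The sum of $n^\ell$ over all matchings is the $k$th moment of a $\chi_n^2$ variable. Therefore, for $k\le\sqrt n+1$,
$$\sum_{\mathbf i'}|EW(\mathbf i)W(\mathbf i')|\le2k\,n(n+2)\cdots(n+2k-2)\lesssim kn^k.$$
By Schur's test, for any real coefficients indexed by sequences of length $k$,
$$E\Big(\sum_{\mathbf i}b_{\mathbf i}W(\mathbf i)\Big)^2\lesssim kn^k\sum_{\mathbf i}b_{\mathbf i}^2.\tag{5.4}$$

*Step 3: averaging.* Put $k_0=\lfloor\sqrt n\rfloor$ and $\rho_i=t_i/(t-t_i)$ for $i\ge1$. Then $n^{-1}\sum\rho_i^2=V_0(t)\ge1$. Choose $i_1,\dots,i_{k_0}$ at random as follows. At each step, independently choose one of the two blocks, with probability proportional to its total of $\rho_i^2$. Then choose an unused index uniformly from that block.

The probability $\pi(\mathbf i)$ of an initial sequence of length $l\le k_0$ is symmetric in $\mathbf i$. Since $k_0^2\lesssim\min(p_1,p_2)$, it satisfies
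$$\pi(\mathbf i)\lesssim n^{-l}\prod_{j\le l}\rho_{i_j}^2.\tag{5.5}$$
The variables $(t-t_{i_j})^{-1}$ are i.i.d. and bounded. Their mean is $-V_0'(t)/(2V_0(t))$, which is $O(\delta)$ because $V_0'(u_0)=0$. Let $\gamma(\mathbf i)$ be the average of the first $l$ of them. Then $E\gamma^2\lesssim\delta^2+1/l\lesssim1/l$.

Average (5.2) over the random indices, and use (5.3) and rotation invariance. For every $k\le k_0$, we obtain
$$2\partial_{00}\Phi=E\Big[\varphi\Big(\sum_{l\le k}S_l+S_k'\Big)\Big],\tag{5.6}$$
where
$$S_l=\sum_{|\mathbf i|=l}\frac{\pi(\mathbf i)\gamma(\mathbf i)}{\prod_j\rho_{i_j}}W(\mathbf i),\qquad S_k'=\frac1t\sum_{|\mathbf i|=k}\frac{\pi(\mathbf i)}{\prod_j\rho_{i_j}}W(0,\mathbf i).$$
By (5.4) and (5.5), $ES_l^2\lesssim1$. In $S_k'$, spread each coefficient equally over the $k+1$ rotations of $(0,\mathbf i)$. The same bounds then give $E(S_k')^2\lesssim n$.

All the $S_l$ and $S_k'$ are mutually orthogonal. Averaging (5.6) over $k=1,\dots,k_0$ therefore yields
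$$|\partial_{00}\Phi|^2\lesssim k_0+n/k_0\lesssim\sqrt n.\qquad∎$$

It remains to separate the targets. The function $\psi$ associated with $\mathbf T_t$ is
$$\psi_t(\omega)=\psi_0(\omega)+\frac{\omega t}{n(\omega-t)}.$$
Let $w_0=Le^{3\pi i/8}$, with $L$ a large constant, and fix
$$z=\psi_{u_0}(u_0+\delta w_0)=x_0+\delta^3(-J_0w_0^3+u_0^2/w_0)+O(\delta^4).$$
Then $\Im z\asymp\delta^3$, and (4.2) shows that $\omega_{u_0}(z)=u_0+\delta w_0$.

Write $t=u_0+\delta y$ and $\omega_t(z)=u_0+\delta w$. Implicit differentiation, (4.1) and (5.1) give, for bounded $y$ and $w$,
$$c\,\partial_tm_t(z)=\frac1{\omega_t^2}\frac{dw}{dy}=\frac{-1}{n(\omega_t-t)^2\psi_t'(\omega_t)}=\frac1{u_0^2+3J_0w^2(w-y)^2+O(\delta)}.$$
Since $w_0^4=-iL^4$, the last expression is bounded, and has imaginary part bounded below by a positive constant, on a fixed neighborhood of $(y,w)=(0,w_0)$. The solution stays in that neighborhood for $0\le y\le\epsilon$, if $\epsilon$ is a small constant.

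For $t=u_0+\epsilon\delta$, Hölder's inequality for the Poisson kernel now gives
$$\epsilon\delta\lesssim\Im m_t(z)-\Im m_{u_0}(z)\lesssim\delta^{-3/q}\|f_t-f_{u_0}\|_q.$$
By Lemma 4, we may choose $\epsilon$ so that $\|P_t-P_{u_0}\|_{\mathrm{TV}}\le1/2$. The two-point method gives a maximal risk $\gtrsim\delta^{1+3/q}=\varepsilon_n(q)$. ∎

### 5.3. Proof of Theorem 3

Write $K_h=h^{-1}K(\cdot/h)$ and $U_y(x)=\pi^{-1}\Im(m_n-m)(x+iy)$. The Fourier identity
$$1=(1+h|\xi|)e^{-h|\xi|}+\int_0^hy\xi^2e^{-y|\xi|}dy$$
gives
$$f_{n,h}-K_h*f=K_h*(U_h-h\partial_hU_h)-\int_0^hy\,(K_h)''*U_y\,dy.$$
By Theorem 4 and interior estimates, for $q<\infty$,
$$E\|f_{n,h}-K_h*f\|_q\le M\|K\|_{C^2}/(nh).\tag{5.7}$$
Here $M$ does not depend on $K$, and $K$ may be signed.

By Lemma 1, $|K_h*f-f|(x)\lesssim hD(x+ih)\lesssim h^{1/3}$. Lemma 3 then bounds $\|K_h*f-f\|_q$ by $Mh$ for $q<3/2$, and by $Mh^{1/3+1/q}$ for $q>3/2$. This proves the upper bounds. For $q<3/2$, the lower bound is contained in Theorem 1.

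Let $q>3/2$. First use the two-block population of Section 5.2, now with $p_1+p_2=p$. Near $u_0$,
$$V(u+iv)=1+J_0\{3(u-u_0)^2-v^2\}+O(|\omega-u_0|^3).$$
Thus $v\asymp|\omega-u_0|$ on $\overline\Omega$ near $u_0$. By (5.1), $f(x)\asymp|x-x_0|^{1/3}$ on a fixed neighborhood of $x_0$. For a small constant $\epsilon$, it follows that $K_h*f-f\gtrsim h^{1/3}$ on $|x-x_0|\le\epsilon h$. With (5.7),
$$\sup_{\mathcal P_n}E\|f_{n,h}-f\|_q\ge M^{-1}h^{1/3+1/q}-M/(nh).\tag{5.8}$$

Next take $\mathbf T=\mathbf I$. By passing to subsequences, we may assume that $c_n$ converges. We use the mesoscopic central limit theorem of Li, Schnelli and Xu ([15], Section 8). For fixed $x$ in the interior of the support and $n^{-9/10}\le h\le n^{-1/10}$, it states that $ph\{f_{n,h}(x)-K_h*f(x)\}$ has a nondegenerate normal limit. By Fatou's lemma, for any nonrandom functions $\phi_n$,
$$E\int_1^{1+\tau}|f_{n,h}-\phi_n|\gtrsim1/(nh).\tag{5.9}$$

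If $h<n^{-9/10}$, put $h_1=n^{-4/5}$. The difference $K_{h_1}*f_{n,h}-f_{n,h_1}$ has the form (1.2), with bandwidth $2h_1$ and a kernel of $C^2$ norm $o(1)$. By (5.7), its random part is $o(1/(nh_1))$. Applying (5.9) at $h_1$ gives
$$E\|f_{n,h}-f\|_1\ge E\int_1^{1+\tau}|K_{h_1}*(f_{n,h}-f)|\gtrsim n^{-1/5},$$
which exceeds the claimed rate. To finish, use (5.8) when $h$ exceeds a large multiple of $n^{-3q/(4q+3)}$, and (5.9) in the remaining range. ∎

## 6. Proof of Theorem 4

### 6.1. Summary of argument

We add the observations one at a time, while moving a spectral parameter along a line on which the nonrandom transform is constant. Such characteristics are used for Dyson Brownian motion and Wigner matrices in [10, 23]. Compensating each rank-one update by a shift is the idea of the barrier method [3]. To avoid logarithmic losses, we follow both the transform and its derivative. Errors made at earlier scales then decay geometrically.

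Fix $z=x+ih\in\mathcal D$. Recall that $\theta=z/\omega=1-c-czm$, and put $\sigma=-\Im\theta$. Since $\sigma=ch\int y|y-z|^{-2}f(y)\,dy$,
$$0<\sigma\le1,\qquad\sigma\asymp\Im m(z)\lesssim\Im\omega.$$
Let $\mathbf y_j=\mathbf x_j/\sqrt n$. For $w\in\mathbb C^+$ and $0\le k\le n$, define
$$\mathbf G_k(w)=\Big(\sum_{j\le k}\mathbf y_j\mathbf y_j^T-z\mathbf T^{-1}+\frac{ih}\kappa-w\Big)^{-1},\qquad g_k(w)=\frac1n\operatorname{tr}\mathbf G_k(w).$$
These matrices are complex symmetric. Because $\mathbf T^{-1}\ge\kappa^{-1}\mathbf I$,
$$\Im\mathbf G_k(w)\ge(\Im w)\,\mathbf G_k^*\mathbf G_k,\qquad\|\mathbf G_k(w)\|\le1/\Im w.\tag{6.1}$$
Set
$$w_k=\frac{ih}\kappa-\Big(1-\frac kn\Big)\theta,\qquad\eta_k=\Im w_k,\qquad N_k=n\sigma\eta_k,\qquad\ell_k=\frac\sigma{n\eta_k}.$$
Then $\ell_k=1-\eta_{k+1}/\eta_k\le1/N_k$ and $N_n\asymp nh\Im m(z)$. Until the last paragraph of the proof, $N_n$ is assumed to exceed a large constant.

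At the two ends of the path,
$$\mathbf G_0(w_0)=\theta^{-1}\mathbf T(\mathbf T-\omega)^{-1},\qquad\mathbf G_n(w_n)=\mathbf T^{1/2}(\mathbf A_n-z)^{-1}\mathbf T^{1/2}.$$
By (4.1),
$$g:=g_0(w_0)=\theta^{-1}-1,\qquad\operatorname{tr}\mathbf T^{-1}\mathbf G_0(w_0)=pm(z),\qquad\chi_0:=\theta^2g_0'(w_0)=\int\frac{d\nu}{(t-\omega)^2}.$$

### 6.2. Bounds for the nonrandom coefficients

Define
$$d_k=1-\frac{k\chi_0}n,\qquad\chi_k=\frac{\chi_0}{d_k},\qquad Q_k=\frac{\eta_k}{\eta_0d_k},\qquad\zeta_k=1-\frac{\chi_k\eta_k}\sigma.$$
By (6.1), $|\chi_0|\le V(\omega)\le\sigma/\eta_0$, so $|1-\zeta_0|\le1$. Since $d_k=\zeta_0+(1-\zeta_0)\eta_k/\eta_0$, we get
$$|d_k|\ge\eta_k/\eta_0,\qquad|d_k|\asymp|\zeta_0|+\eta_k/\eta_0,\qquad\zeta_k=\zeta_0/d_k,\qquad|\chi_k|\le\sigma/\eta_k.\tag{6.2}$$
Furthermore,
$$\Re\zeta_0\ge(\eta_0/\sigma)(V-\Re\chi_0)\ge2(\Im\omega)^2J\gtrsim\sigma^2.$$
Hence $|\zeta_k|\gtrsim\sigma^2$.

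Put $\gamma=\min(1/4,\,s/2-1)$ and $\alpha_k=(|\zeta_k|+1/N_k)^\gamma$. Then
$$\sigma+|\zeta_k|+N_k^{-1/2}\lesssim\alpha_k^2\lesssim1,\qquad\ell_k^{s/2}\le\alpha_k\ell_k.\tag{6.3}$$
For $j\le k$, (6.2) gives $|Q_k/Q_j|\lesssim1$. We also have $Q_k\zeta_j/Q_j=\zeta_k\eta_k/\eta_j$ and $1/N_j\le\eta_k/\eta_j$. Therefore
$$\Big|\frac{Q_k}{Q_j}\Big|\alpha_j\lesssim\Big(\frac{\eta_k}{\eta_j}\Big)^\gamma,\qquad\sum_{j<k}\Big(\frac{\eta_k}{\eta_j}\Big)^{\gamma/2}\ell_j\lesssim1,\tag{6.4}$$
where the second bound follows by comparison with an integral.

### 6.3. Adding one observation

We follow the three errors
$$Z_k=n\eta_k\big(g_k(w_k)-g\big),\qquad U_k=n\eta_k^2\big(\theta^2g_k'(w_k)-\chi_k\big),\qquad S_k=\eta_k\big(\operatorname{tr}\mathbf T^{-1}\mathbf G_k(w_k)-pm\big).$$
They vanish at $k=0$, and $S_n=\kappa^{-1}ph(m_n-m)$. Call $k$ *good* if $|Z_k|+|U_k|\le N_k^{1/4}$. Let $E_k$ denote expectation given $\mathbf x_1,\dots,\mathbf x_k$.

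**Lemma 5.** *If $k<n$ is good, then*
$$\begin{aligned}Z_{k+1}&=(Q_{k+1}/Q_k)Z_k+\xi_k^{(1)}+O(\alpha_k\ell_k),\\U_{k+1}&=(Q_{k+1}/Q_k)^2U_k+\xi_k^{(2)}+O\big(\alpha_k\ell_k(1+|Z_k|)\big),\\S_{k+1}&=(\eta_{k+1}/\eta_k)S_k+\xi_k^{(3)}+O\big(\ell_k(1+|Z_k|)\big).\end{aligned}$$
*Here $E_k\xi_k^{(i)}=0$ and $|\xi_k^{(i)}|\lesssim1$. The conditional variances are $O(\alpha_k\ell_k)$ for $i=1,2$ and $O(\ell_k)$ for $i=3$.*

*Proof.* Omit the index $k$ from $\mathbf G,\eta,\alpha,\ell,N$. Goodness implies
$$|g_k(w_k)-g|\le\sigma N^{-3/4},\qquad|\theta^2g_k'(w_k)-\chi_k|\le(\sigma/\eta)N^{-3/4}.\tag{6.5}$$
Note that $\Im g=\sigma/|\theta|^2$ and $\theta^2=|\theta|^2+O(\sigma)$. At $w_k$, (6.1) gives $\|\mathbf G\|_F^2\le n\Im g_k/\eta$ and
$$\eta^2\|\mathbf G^2\|_F^2\le\|\Im\mathbf G\|_F^2=\tfrac12\big(\|\mathbf G\|_F^2-\Re\operatorname{tr}\mathbf G^2\big)\le\frac n2\Big|\frac{\Im g_k}\eta-g_k'\Big|.$$
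By (6.5), the last expression is $O\big((n\sigma/\eta)(\sigma+|\zeta_k|+N^{-3/4})\big)$. Thus, by (6.3),
$$\|\mathbf G\|_F^2\lesssim n^2\ell,\qquad\eta^2\|\mathbf G^2\|_F^2\lesssim\alpha^2n^2\ell.\tag{6.6}$$
The resolvent identity extends (6.6) to the disc $|w-w_k|\le\epsilon\eta$, for a small constant $\epsilon$. On that disc,
$$|g_k'|\lesssim\sigma/\eta,\qquad|g_k''|\lesssim\alpha\sigma/\eta^2,\qquad|1+g_k|\asymp1.\tag{6.7}$$
Since $n\eta\ge N$ is large, $w_{k+1}=w_k+\theta/n$ lies in the concentric disc of half the radius.

Let $\mathbf y=\mathbf y_{k+1}$ and $\mathbf B\in\{\mathbf I,\mathbf T^{-1}\}$. The Sherman–Morrison formula gives
$$\operatorname{tr}\mathbf B\mathbf G_{k+1}=\operatorname{tr}\mathbf B\mathbf G-\frac{\operatorname{tr}\mathbf G\mathbf B\mathbf G}{n(1+g_k)}+\frac{\rho_{\mathbf B}}\eta,\tag{6.8}$$
where
$$\rho_{\mathbf B}(w)=\eta\Big(\frac{\operatorname{tr}\mathbf G\mathbf B\mathbf G}{n(1+g_k)}-\frac{\mathbf y^T\mathbf G\mathbf B\mathbf G\mathbf y}{1+\mathbf y^T\mathbf G\mathbf y}\Big).$$
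This function is holomorphic on the disc. It is bounded there by a constant, because $|\mathbf y^T\mathbf G\mathbf B\mathbf G\mathbf y|\le\|\mathbf G\mathbf y\|^2\le\Im(\mathbf y^T\mathbf G\mathbf y)/\Im w$.

To bound its moments, put
$$\beta=\frac\eta n\operatorname{tr}\mathbf G\mathbf B\mathbf G=O(\sigma),\qquad e_1=\mathbf y^T\mathbf G\mathbf y-g_k,\qquad e_2=\eta\,\mathbf y^T\mathbf G\mathbf B\mathbf G\mathbf y-\beta.$$
Then
$$\rho_{\mathbf B}=\frac L{1+e_1/(1+g_k)},\qquad L=\frac{\beta e_1-(1+g_k)e_2}{(1+g_k)^2},\qquad E_kL=0.$$
On splitting according to the event $\mathcal B=\{|e_1|>|1+g_k|/2\}$, we find
$$|\rho_{\mathbf B}-L|\lesssim|Le_1|+1_{\mathcal B},\qquad|\rho_{\mathbf B}|^2\lesssim|L|^2+1_{\mathcal B}.$$
By (2.1) and (6.6), $E_k|e_1|^s\lesssim\ell^{s/2}$. Likewise, $E_k|L|^2$ is $O(\alpha^2\ell)$ for $\mathbf B=\mathbf I$ and $O(\ell)$ for $\mathbf B=\mathbf T^{-1}$. Using (6.3), we conclude that
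$$|E_k\rho_{\mathbf I}|+E_k|\rho_{\mathbf I}|^2\lesssim\alpha\ell,\qquad|E_k\rho_{\mathbf T^{-1}}|+E_k|\rho_{\mathbf T^{-1}}|^2\lesssim\ell.\tag{6.9}$$
By Cauchy's formula, $\eta\rho_{\mathbf I}'(w_{k+1})$ satisfies the same bounds as $\rho_{\mathbf I}$.

Write $\Delta_k=g_k(w_k)-g$ and $\hat\chi_k=\theta^2g_k'(w_k)$. Note that
$$\theta-\frac1{1+g_k(w_k)}=\theta^2\Delta_k+O(|\Delta_k|^2).$$
Evaluate (6.8) with $\mathbf B=\mathbf I$, and its derivative, at $w_{k+1}$. Expand the first two terms on the right around $w_k$, using (6.7) and Cauchy's estimates. This gives
$$\begin{aligned}\Delta_{k+1}&=\Big(1+\frac{\hat\chi_k}n\Big)\Delta_k+\frac{\rho_{\mathbf I}(w_{k+1})}{n\eta}+O\Big(\ell|\Delta_k|^2+\frac{\alpha\ell}{n\eta}\Big),\\\hat\chi_{k+1}&=\hat\chi_k+\frac{\hat\chi_k^2}n+\frac{\theta^2\rho_{\mathbf I}'(w_{k+1})}{n\eta}+O\Big(\frac{\alpha\ell(1+|Z_k|)}{n\eta^2}\Big).\end{aligned}$$
The nonrandom coefficients satisfy
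$$\chi_{k+1}=\chi_k+\frac{\chi_k^2}n+O\Big(\frac{\sigma^2\ell}{n\eta^2}\Big),\qquad\frac{d_k}{d_{k+1}}=1+\frac{\chi_k}n+O(\ell^2).$$
By (6.5), the factors $1+\hat\chi_k/n$ and $1+(\hat\chi_k+\chi_k)/n$ differ by $O(\ell N^{-3/4})$ from $d_k/d_{k+1}$ and its square, respectively. Replacing them costs $O(\ell N^{-1/2})=O(\alpha\ell)$ in $Z_{k+1}$ and $U_{k+1}$. The term $n\eta\ell|\Delta_k|^2$ obeys the same bound. Centering the $\rho$ terms by means of (6.9) proves the first two recursions.

For $\mathbf B=\mathbf T^{-1}$, the first two derivatives of $\operatorname{tr}\mathbf B\mathbf G$ are $\operatorname{tr}\mathbf G\mathbf B\mathbf G=O(n\sigma/\eta)$ and $O(n\sigma/\eta^2)$. The same expansion shows that the increment of $\operatorname{tr}\mathbf T^{-1}\mathbf G_k(w_k)$ equals
$$\eta^{-1}\big\{\rho_{\mathbf T^{-1}}(w_{k+1})+O(\sigma|\Delta_k|+\ell)\big\}.$$
Since $\sigma|\Delta_k|=\ell|Z_k|$, the third recursion follows. ∎

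### 6.4. Completion of the proof

Let $k_*$ be the first index that is not good, or $n$ if there is none. Set $\xi_j^{(i)}=0$ for $j\ge k_*$. Iterating Lemma 5 produces the three sums
$$\sum_{j<k}\frac{Q_k}{Q_{j+1}}\xi_j^{(1)},\qquad\sum_{j<k}\Big(\frac{Q_k}{Q_{j+1}}\Big)^2\xi_j^{(2)},\qquad\sum_{j<k}\frac{\eta_k}{\eta_{j+1}}\xi_j^{(3)}.\tag{6.10}$$

Consider a block of indices on which $2^l\le\eta_k/\eta_n<2^{l+1}$, and let $k'$ be its last index. On this block, $\eta_k\asymp\eta_{k'}$ and $|Q_k|\asymp|Q_{k'}|$ by (6.2). Replacing $Q_k,\eta_k$ by $Q_{k'},\eta_{k'}$ turns the sums (6.10) into martingales for $k\le k'$. Their increments are bounded, and so are their predictable variations, by (6.4).

Apply Freedman's inequality [8] at level $\lambda2^{l\gamma/2}$, where $\lambda\ge1$, and sum over $l$. Outside an event of probability $Me^{-\lambda/M}$, all three sums are $O(\lambda(\eta_k/\eta_n)^{\gamma/2})$ for all $k$.

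Off this exceptional event, the first recursion and (6.4) give the same bound for $Z_k$ when $k\le k_*$. Inserting it into the other two recursions, and using (6.4) again, yields
$$|Z_k|+|U_k|+|S_k|\lesssim\lambda(\eta_k/\eta_n)^{\gamma/2},\qquad k\le k_*.$$
If $N_n$ exceeds a large multiple of $\lambda^4$, this shows that $k_*$ is good, so $k_*=n$. We have proved that
$$nh\Im m(z)\ge M_1\lambda^4\quad\Longrightarrow\quad P\big(nh|m_n(z)-m(z)|>M\lambda\big)\le Me^{-\lambda/M}.\tag{6.11}$$

It remains to remove the condition in (6.11). The functions $\mathcal N(h)=nh\Im m(x+ih)$ and $\hat{\mathcal N}(h)=nh\Im m_n(x+ih)$ are continuous, nondecreasing and at most $n$. Also $\mathcal N(2b)\gtrsim n$. If $\mathcal N(h)<M_1\lambda^4\le\mathcal N(2b)$, apply (6.11) at the height $h_1>h$ where $\mathcal N(h_1)=M_1\lambda^4$. This gives $\hat{\mathcal N}(h)\le\hat{\mathcal N}(h_1)\lesssim\lambda^4$, with the same exceptional probability. If $\mathcal N(2b)<M_1\lambda^4$, both functions are at most $n\lesssim\lambda^4$. In all cases,
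$$P\big(|\hat{\mathcal N}(h)-\mathcal N(h)|>M\lambda^4\big)\le Me^{-\lambda/M},\qquad\lambda\ge1.$$
Integrating this bound proves Theorem 4. ∎
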